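# SHARP STEP-SIZE CONDITIONS FOR A HALPERN-LIONS-REICH-LIKE METHOD IN DEGENERATE QUADRATIC MINIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Al-Rumaih, Chebbi and Xu gave an averaged iteration that minimizes a strongly positive quadratic over the fixed point set of a nonexpansive mapping $T$ on a Hilbert space. We let the quadratic be only positive semidefinite, assume that a minimizer exists, and fix the averaging parameter in $(0,1)$. Among nonincreasing, nonsummable null sequences $\{\alpha_n\}$ of step sizes, we determine those that guarantee weak convergence to a minimizer. For arbitrary $T$ there are none. For $T$ with a linear error bound on bounded sets, the exact condition is $\sum\alpha_n^2<\infty$. If such a $T$ is an average of projections, it is $\alpha_n=O(n^{-1/2})$. If moreover there is only one projection, or all the sets have the inner ball property, it is $\sum\alpha_n^3<\infty$. For averaged projections onto half-spaces in finite dimensions, no further condition is needed.

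**Key Words and Phrases:** Halpern-Lions-Reich-like algorithm, nonexpansive mapping, semidefinite quadratic minimization, averaged projections, penalty method.

**2020 Mathematics Subject Classification:** 47H09, 47J25, 65K05, 90C20, 90C25.

## 1. Introduction

In 2003, Xu [19] turned Halpern's iteration [13] into a method for the problem

$$\min_{x\in C}f(x),\qquad f(x)=\tfrac12\langle Ax,x\rangle-\langle x,u\rangle,\qquad C=Fix(T),\tag{1.1}$$

where $T$ is a nonexpansive self-mapping of a real Hilbert space $H$ and $A$ is bounded and self-adjoint. See also Yamada [20], and Firmino [11] for a recent quantitative analysis. Al-Rumaih, Chebbi and Xu [1] added an averaging step and obtained the algorithm

$$x_{n+1}=(I-\alpha_nA)\big(\beta x_n+(1-\beta)Tx_n\big)+\alpha_nu,\qquad n\ge0,\tag{1.2}$$

with $\alpha_n,\beta\in(0,1)$. They allow $\beta$ to vary in a compact subinterval of $(0,1)$; here it is fixed. For strongly positive $A$ they proved norm convergence to the solution under Halpern's two conditions alone:

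(H1) $\alpha_n\to0$;

(H2) $\sum_n\alpha_n=\infty$.

What remains of this theorem when $A$ is only positive semidefinite? This happens in linear programming, in underdetermined least squares, and whenever the objective ignores some variables. The solution set $S$ of (1.1) may then contain many points.

For closely related methods in finite dimensions, Ogura and Yamada [16] and Solodov [18] proved $d(x_n,S)\to0$ under boundedness assumptions. This leaves the convergence of $\{x_n\}$ undecided.

When $T=I-\nabla\Phi$ with $\Phi$ convex and $\min\Phi=0$, algorithm (1.2) is a penalty method. The convergence theorems known to us for such methods with general convex data [2, 3, 17, 8] rest on the condition of Attouch and Czarnecki, or on growth assumptions implying it. With $t_n=\alpha_n/(1-\beta)$, it reads:

(AC) $\sum_n\big[\Phi^*(t_nv)-\sup_{x\in C}\langle t_nv,x\rangle\big]<\infty$ for every normal vector $v$ to $C$.

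If $\nabla\Phi$ is Lipschitz, then $\Phi$ is at most a multiple of $d(\cdot,C)^2$. So (AC) forces $\sum\alpha_n^2<\infty$ unless $C=H$, and it excludes steps of order $n^{-1/2}$. For gradient flows and proximal steps, Baillon and Cominetti [4] and Cominetti and Courdurier [9] avoid such summability conditions by assuming special structure of the data, for example linearity.

We determine the exact conditions for (1.2) in five cases. **Throughout the paper $\beta\in(0,1)$ is fixed, and $\{\alpha_n\}\subset(0,1)$ is nonincreasing and satisfies (H1) and (H2).** Borrowing Halpern's word, we call $\{\alpha_n\}$ *acceptable* for a class of mappings if (1.2) converges weakly to a point of $S$ for every $T$ in the class, every positive semidefinite $A$ and every $u$ with $S\neq\emptyset$, and every $x_0$.

We use three further terms.

- $T$ is *linearly regular* if on each bounded set $d(x,C)\le\kappa\|x-Tx\|$ for some $\kappa\ge1$.
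- An *average of projections* is a mapping $T=\sum_{i=1}^m w_iP_{C_i}$, where $w_i>0$, $\sum w_i=1$, and the closed convex sets $C_i$ have a common point.
- A set has the *inner ball property* if it is a union of closed balls of positive radii.

The answer, proved as Theorem 4.5, is the following.

| | Class of mappings | Acceptable sequences |
|---|---|---|
| (a) | all nonexpansive mappings | none |
| (b) | linearly regular nonexpansive mappings | $\sum\alpha_n^2<\infty$ |
| (c) | linearly regular averages of projections | $\sup_n n\alpha_n^2<\infty$ |
| (d) | single projections; also, mappings in (c) whose sets have the inner ball property | $\sum\alpha_n^3<\infty$ |
| (e) | averages of projections onto half-spaces, $\dim H<\infty$ | all |

The main result is (c): steps of order $n^{-1/2}$ give convergence, and no larger order does. The conditions in (c) and (d) both go beyond (AC), and their sufficiency holds for every convex objective with Lipschitz gradient. Row (d) also shows that the averaging, which removes a step-size condition in [1], creates one when $A$ is degenerate (Remark 4.6).

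Sufficiency in (b) follows by the usual quasi-Fejér argument, as in [3, 17], and is included for completeness. In (d) and (e) we use comparison paths of finite length, an idea taken from [4]; row (e) is an analogue for (1.2) of results in [4, 9]. In (c) we instead compare with homothetic images of selected earlier iterates.

## 2. Preliminaries

Unless $f$ is said to be quadratic, it may be any convex function with $L$-Lipschitz gradient whose set $S$ of minimizers over $C$ is nonempty. After subtracting a constant, we assume $f=0$ on $S$. The algorithm becomes

$$y_n=\beta x_n+\lambda Tx_n,\qquad x_{n+1}=y_n-\alpha_n\nabla f(y_n),\tag{2.1}$$

where $\lambda=1-\beta$. We put $t_n=\alpha_n/\lambda$ and $d_n=d(x_n,C)$. Standard facts of convex analysis are taken from [6]. In particular, $I-\alpha\nabla f$ is nonexpansive for $0\le\alpha L\le2$, and

$$\|y_n-p\|^2\le\|x_n-p\|^2-\beta\lambda\|x_n-Tx_n\|^2,\qquad p\in C.\tag{2.2}$$

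We say that $T$ is *of gradient type* if $T=I-\nabla\Phi$, where $\Phi$ is convex, $\nabla\Phi$ is 1-Lipschitz and $\min\Phi=0$. Then $C=\{\Phi=0\}$, and we write

$$E_n=\Phi+t_nf.$$

An average of projections is of gradient type, with $\Phi=\frac12\sum w_id(\cdot,C_i)^2$ and $C=\bigcap C_i$. In this case $\sqrt\Phi$ is convex as well. If the $C_i$ have a common interior point, or are half-spaces, then $d(x,C)$ is at most a multiple of $\max_id(x,C_i)$ on each bounded set [5, Section 5]. Since

$$2\Phi(x)\le\langle x-Tx,x-P_Cx\rangle\le\|x-Tx\|\,d(x,C),$$

$T$ is then linearly regular.

**Lemma 2.1** *Let $\eta_n,\varepsilon_n\ge0$ and $\sum\varepsilon_n<\infty$.*

(i) *If $V_n\ge0$ and $V_{n+1}\le(1+\varepsilon_n)V_n-\eta_n+\varepsilon_n$ for large $n$, then $\{V_n\}$ converges and $\sum\eta_n<\infty$.*

(ii) *If $q_n\to p$, $\sum\|q_{n+1}-q_n\|<\infty$, and for large $n$*
$$\|x_{n+1}-q_n\|^2\le(1+\varepsilon_n)\|x_n-q_n\|^2-\eta_n+\varepsilon_n,$$
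*then $\{\|x_n-p\|\}$ converges and $\sum\eta_n<\infty$.*

Part (i) is standard [6, Chapter 5]. Part (ii) follows from it with $V_n=\|x_n-q_n\|^2$, by using $(r+\delta)^2\le(1+\delta)r^2+\delta+\delta^2$ for $\delta=\|q_{n+1}-q_n\|$.

**Lemma 2.2** *Let $T$ be of gradient type. For all $q\in H$,*

$$\|x_{n+1}-q\|^2\le\|x_n-q\|^2-2\lambda\big[E_n(x_{n+1})-E_n(q)\big]+e_n,\tag{2.3}$$

*where $e_n=L\alpha_n^3\|\nabla f(y_n)\|^2$.*

*Suppose that $f$ is quadratic and $\alpha_n\|A\|<1$. Let $f_n$ be a convex quadratic with $\nabla f_n(x)=(I-\alpha_nA)^{-1}(Ax-u)$, and put $\tilde E_n=\Phi+t_nf_n$. Then*

$$\|x_{n+1}-q\|^2\le\|x_n-q\|^2-2\lambda\big[\tilde E_n(x_{n+1})-\tilde E_n(q)\big].\tag{2.4}$$

**Proof.** Convexity and the Lipschitz continuity of the gradients give

$$\Phi(x_{n+1})-\Phi(q)\le\langle\nabla\Phi(x_n),x_{n+1}-q\rangle+\tfrac12\|x_{n+1}-x_n\|^2,$$

$$f(x_{n+1})-f(q)\le\langle\nabla f(y_n),x_{n+1}-q\rangle+\tfrac L2\alpha_n^2\|\nabla f(y_n)\|^2.$$

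Multiply these by $2\lambda$ and $2\alpha_n$ respectively, and add. Since $\lambda\nabla\Phi(x_n)+\alpha_n\nabla f(y_n)=x_n-x_{n+1}$ and

$$2\langle x_n-x_{n+1},x_{n+1}-q\rangle=\|x_n-q\|^2-\|x_{n+1}-q\|^2-\|x_{n+1}-x_n\|^2,$$

we obtain (2.3).

In the quadratic case $\nabla f(x_{n+1})=(I-\alpha_nA)\nabla f(y_n)$, so $\nabla f_n(x_{n+1})=\nabla f(y_n)$. The second inequality can therefore be replaced by $f_n(x_{n+1})-f_n(q)\le\langle\nabla f(y_n),x_{n+1}-q\rangle$. □

By (2.2), for each $p\in S$ there is $M$ such that

$$e_n\le M\alpha_n^3\big(1+\|x_n-p\|^2\big).\tag{2.5}$$

The next lemma is Opial's argument with an additional term independent of $p$. Such a term is also cancelled in [15], for Nesterov's method.

**Lemma 2.3** *Let $T$ be linearly regular. Suppose that*

(i) *there are $R_n\ge0$ such that $\|x_n-p\|^2+R_n$ converges for every $p\in S$;*

(ii) *for each $\delta>0$, the sum of $\alpha_n$ over the indices with $f(x_{n+1})>\delta$ is finite.*

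*Then $\{x_n\}$ converges weakly to a point of $S$.*

**Proof.** By (i), $\{x_n\}$ is bounded. Use (2.2) with $p=P_Cx_n$ and linear regularity to find $\rho<1$ and $M$ with

$$d_{n+1}\le\rho d_n+M\alpha_n,\qquad\|x_{n+1}-x_n\|\le2d_n+M\alpha_n.$$

Hence $d_n\to0$. Summing both inequalities gives a constant $M'$ such that

$$\|x_{j+1}-x_i\|\le M'\Big(d_i+\sum_{n=i}^j\alpha_n\Big),\qquad i\le j.\tag{2.6}$$

Fix $\delta>0$. By (ii) and (H2), $f(x_i)\le\delta$ infinitely often. For large $j$ with $f(x_{j+1})>\delta$, let $i\le j$ be the last index with $f(x_i)\le\delta$. As $j\to\infty$ we have $i\to\infty$, and by (ii) the right side of (2.6) tends to $0$. Thus $\limsup f(x_n)\le\delta$.

By weak lower semicontinuity, every weak cluster point therefore lies in $S$. If $p,p'$ are two such points, then $\langle x_n,p-p'\rangle$ converges by (i). This forces $p=p'$. □

**Lemma 2.4** *Let $T$ be linearly regular and of gradient type, with $\sqrt\Phi$ convex. Then there is $\Lambda$ such that $\Phi+tf\ge-\Lambda^2t^2/2$ on $H$ for all $t>0$.*

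**Proof.** Put $\varphi=\sqrt{2\Phi}$. From $0\le\Phi(Tx)\le\Phi(x)-\frac12\|x-Tx\|^2$ we get $\|x-Tx\|\le\varphi(x)$. For $p\in S$ and $x$ near $p$, the optimality of $p$ gives

$$f(x)\ge\langle\nabla f(p),x-p\rangle\ge-\|\nabla f(p)\|\,d(x,C)\ge-\Lambda\varphi(x),$$

where $\Lambda=\kappa\|\nabla f(p)\|$. So $p$ is a local, hence global, minimizer of the convex function $f+\Lambda\varphi$. Consequently $\Phi+tf\ge\frac12\varphi^2-t\Lambda\varphi\ge-\Lambda^2t^2/2$. □

## 3. Convergence of the Algorithm

**Theorem 3.1** *If $T$ is linearly regular and $\sum\alpha_n^2<\infty$, then the sequence (2.1) converges weakly to a point of $S$.*

**Proof.** Fix $p\in S$ and $R>0$, and consider a step with $\|x_n-p\|\le R$. The points $y_n$, $x_{n+1}$ and $P_Cx_n$ are within $O(d_n+\alpha_n)$ of one another, and $f(P_Cx_n)\ge0$. Hence

$$f(y_n)\ge f(x_{n+1})^+-O(d_n+\alpha_n).$$

By (2.2) and convexity,

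$$\begin{aligned}\|x_{n+1}-p\|^2&\le\|x_n-p\|^2-\beta\lambda\kappa^{-2}d_n^2-2\alpha_nf(y_n)+O(\alpha_n^2)\\&\le\|x_n-p\|^2-2\alpha_nf(x_{n+1})^++M_R\alpha_n^2,\end{aligned}\tag{3.1}$$

where $M_R$ does not depend on the trajectory.

Choose $N$ with $\alpha_NL\le2$ and $M_1\sum_{n\ge N}\alpha_n^2\le1$. By (3.1), the trajectory started at $p$ at time $N$ stays within distance 1 of $p$. Every step from time $N$ on is a nonexpansive mapping, so all trajectories are bounded. Now (3.1) and Lemmas 2.1 and 2.3 apply. □

Our main theorem covers all linearly regular averages of projections.

**Theorem 3.2** *Let $T=I-\nabla\Phi$ be linearly regular and of gradient type, with $\sqrt\Phi$ convex. If $\sup_nn\alpha_n^2<\infty$, then the sequence (2.1) converges weakly to a point of $S$.*

**Proof.** Put $W_n=E_n(x_{n+1})/t_n^2$. By Lemma 2.4, $\{W_n\}$ is bounded below. Fix $p\in S$.

1\. *Comparison with an earlier iterate.* For $j<n$, put

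$$\theta=t_n/t_j\in(0,1],\qquad s_{n,j}=t_j/t_n-1,\qquad q=(1-\theta)p+\theta x_{j+1}.$$

Both $\sqrt\Phi$ and $f$ are convex and vanish at $p$. Therefore

$$E_n(q)\le\theta^2\Phi(x_{j+1})+t_n\theta f(x_{j+1})=\theta^2E_j(x_{j+1})=t_n^2W_j.$$

Insert this in (2.3), use the identity

$$\|x-q\|^2=(1-\theta)\|x-p\|^2+\theta\|x-x_{j+1}\|^2-\theta(1-\theta)\|p-x_{j+1}\|^2,$$

and divide by $\theta$. The result is

$$\begin{aligned}s_{n,j}\big(\|x_{n+1}-p\|^2-\|x_n-p\|^2\big)&+\|x_{n+1}-x_{j+1}\|^2-\|x_n-x_{j+1}\|^2\\&\le(1+s_{n,j})\big[2\lambda t_n^2(W_j-W_n)+e_n\big].\end{aligned}\tag{3.2}$$

2\. *Choice of the earlier iterates.* Split the indices into the consecutive finite blocks, some possibly empty,

$$I_k=\{n:\ 2^{-k-1}t_0<t_n\le2^{-k}t_0\},\qquad k\ge0.$$

If $N=\max I_k$, then $\sum_{n\in I_k}t_n^2\le4(N+1)t_N^2$. The hypothesis thus provides $K$ with

$$\sum_{n\in I_k}t_n^2\le K\quad\text{for all }k.\tag{3.3}$$

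Let $\underline W_k$ be the minimum of $W_n$ over $I_0\cup\dots\cup I_k$. For $k=0$, and for each $k\ge1$ with $\underline W_k<\underline W_{k-1}$, mark one index $j\in I_k$ with $W_j=\underline W_k$. Let $\mathcal J$ be the set of marked indices. For $j\in\mathcal J$ with $j<n$, define

$$c_{n,j}=\frac1{\max\{1,s_{n,j}\}}\prod_{i\in\mathcal J,\ j<i<n}(1-s_{n,i})^+\ \in[0,1].$$

For fixed $j$, this is nonincreasing in $n$.

Let $n\in I_k$ with $k\ge2$, and let $j^*$ be the last marked index in $I_0\cup\dots\cup I_{k-2}$. Then $W_{j^*}=\underline W_{k-2}$ and $s_{n,j^*}>1$, so $c_{n,j}=0$ for $j<j^*$. Hence at most three of the $c_{n,j}$ are nonzero, and the corresponding indices satisfy $W_j\le\underline W_{k-2}$.

Write $\pi_j=\min\{1,s_{n,j}\}$. With sums and products taken over the marked indices below $n$, we have

$$\sum_jc_{n,j}s_{n,j}=\sum_j\pi_j\prod_{i>j}(1-\pi_i)=1-\prod_i(1-\pi_i)=1.\tag{3.4}$$

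It follows that

$$1\le\sum_jc_{n,j}(1+s_{n,j})\le4.\tag{3.5}$$

3\. *A Lyapunov sequence.* Define

$$R_n=\sum_{j\in\mathcal J,\ j<n}c_{n,j}\|x_n-x_{j+1}\|^2,\qquad V_n=\|x_n-p\|^2+R_n.$$

The numbers $R_n$ do not depend on $p$. The weights are nonincreasing in $n$, and a term with $j=n$ contributes zero to $R_{n+1}$. Thus

$$R_{n+1}\le\sum_{j\in\mathcal J,\ j<n}c_{n,j}\|x_{n+1}-x_{j+1}\|^2.$$

Let $n\in I_k$ with $k\ge2$. Multiply (3.2) by $c_{n,j}$ and sum over $j$. For the indices with nonzero weight,

$$W_j-W_n\le(\underline W_{k-2}-\underline W_k)-(W_n-\underline W_k),$$

and both brackets are nonnegative. By (3.4) and (3.5),

$$V_{n+1}\le V_n-2\lambda t_n^2(W_n-\underline W_k)+8\lambda t_n^2(\underline W_{k-2}-\underline W_k)+4e_n.\tag{3.6}$$

4\. *Convergence.* The sequence $\{\underline W_k\}$ is nonincreasing and bounded below. By (3.3),

$$\sum_{k\ge2}\sum_{n\in I_k}t_n^2(\underline W_{k-2}-\underline W_k)\le K\sum_{k\ge2}(\underline W_{k-2}-\underline W_k)<\infty.$$

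Also $e_n\le M\alpha_n^3(1+V_n)$ by (2.5), and $\sum\alpha_n^3<\infty$. Lemma 2.1(i), applied to (3.6), shows that $\{V_n\}$ converges and that

$$\sum_k\sum_{n\in I_k}t_n^2(W_n-\underline W_k)<\infty.$$

If $n\in I_k$ is large and $f(x_{n+1})>\delta$, then

$$t_n^2(W_n-\underline W_k)\ge t_nf(x_{n+1})-t_n^2\underline W_0\ge\delta t_n/2.$$

Both hypotheses of Lemma 2.3 are therefore satisfied. □

**Theorem 3.3** *Let $T=\sum_{i=1}^mw_iP_{C_i}$ be a linearly regular average of projections. Suppose that $m=1$, or that every $C_i$ has the inner ball property. If $\sum\alpha_n^3<\infty$, then the sequence (2.1) converges weakly to a point of $S$.*

**Proof.** Fix $p\in S$ and put $g=-\nabla f(p)$.

1\. *There are $v\in H$ and $\mu\le0$ such that*

$$\Phi+tf\ge\mu t^2\ \text{ on }H\quad(t>0),\qquad(\Phi+tf)(p+tv)\le\mu t^2+O(t^3)\quad(t\to0).\tag{3.7}$$

If $m=1$, take $v=g$ and $\mu=-\|g\|^2/2$. The first inequality follows from $f\ge-\|g\|\,d(\cdot,C)$. The second follows from $d(p+tg,C)\le t\|g\|$ and the Lipschitz continuity of $\nabla f$.

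In the other case, put $\nu_i=0$ if $p$ is interior to $C_i$. Otherwise $p$ lies on the boundary of a ball contained in $C_i$, and we let $\nu_i$ be the outer unit normal of that ball at $p$. A hyperplane supporting $C_i$ at $p$ exists and also supports the ball, so its normal is $\nu_i$. Comparing $C_i$ with the half-space and with the ball, we get

$$\langle\nu_i,h\rangle^+\le d(p+h,C_i)\le\langle\nu_i,h\rangle^++O(\|h\|^2).$$

Set

$$G(h)=\tfrac12\sum_iw_i\big(\langle\nu_i,h\rangle^+\big)^2-\langle g,h\rangle.\tag{3.8}$$

Then $(\Phi+tf)(p+th)\ge t^2G(h)$, and for fixed $h$ the two sides differ by $O(t^3)$. By Lemma 2.4, $G$ is bounded below. In particular $g\in\operatorname{span}\{\nu_i\}$, so $G$ is a piecewise quadratic function of finitely many variables.

A quadratic that is bounded below on a polyhedron attains its minimum there [12]. Hence $G$ has a minimizer $v$, and (3.7) holds with $\mu=G(v)\le G(0)=0$.

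2\. *Convergence.* Put $q_n=p+t_nv$. This sequence tends to $p$ and has finite length. By (2.3), (2.5) and (3.7), Lemma 2.1(ii) applies with $\varepsilon_n=O(\alpha_n^3)$ and

$$\eta_n=2\lambda\big[E_n(x_{n+1})-\mu t_n^2\big]\ge2\alpha_nf(x_{n+1})^+.$$

Lemma 2.3, with $R_n=0$, completes the proof. □

**Theorem 3.4** *Let $\dim H<\infty$, let $f$ be quadratic, and let $T$ be an average of projections onto half-spaces. Then the sequence (1.2) converges to a point of $S$.*

**Proof.** Fix $p\in S$, and take $g,\nu_i,G,v,\mu$ from the inner ball case of the preceding proof. For small $t>0$, put $A_t=(I-\lambda tA)^{-1}A$, so that $A\le A_t\le2A$, and define

$$G_t(h)=G(h)+\tfrac t2\langle A_t(h-\lambda g),h-\lambda g\rangle.$$

We have $\nabla f_n(p+h)=-g+A_{t_n}(h-\alpha_ng)$. With a suitable additive constant in $f_n$, it follows that

$$\tilde E_n(p+t_nh)\ge t_n^2G_{t_n}(h),\tag{3.9}$$

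with equality when $t_nh$ lies in a fixed neighborhood of $0$.

By [12], $G_t$ has a minimizer $h$. The inequalities $G_t(h)\le G_t(v)$ and $G(h)\ge G(v)$ bound $Ah$ and $G(h)$ uniformly for small $t$. Since

$$\tfrac14\sum_iw_i\big(\langle\nu_i,h\rangle^+\big)^2=G(h)-2G(h/2)\le G(h)-2\mu,$$

the numbers $\langle\nu_i,h\rangle^+$, and hence $\langle g,h\rangle$, are bounded too. Every solution $h'$ of

$$Ah'=Ah,\qquad\langle g,h'\rangle=\langle g,h\rangle,\qquad\langle\nu_i,h'\rangle\le\langle\nu_i,h\rangle^+\quad(1\le i\le m)$$

also minimizes $G_t$. By Hoffman's theorem [14], a consistent linear system with a fixed matrix has a solution whose norm is at most a constant times that of the right side. So the least-norm minimizer $h(t)$ of $G_t$ stays bounded as $t\to0$.

The function $t\mapsto th(t)$ is semialgebraic, so its coordinates are monotone near $0$ [10]. Hence $q_n=p+t_nh(t_n)$, defined for large $n$, tends to $p$ and has finite length. By (3.9), $q_n$ minimizes $\tilde E_n$ for large $n$.

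By (2.4) and Lemma 2.1(ii), $\|x_n-p\|$ converges and the numbers $\tilde E_n(x_{n+1})-\tilde E_n(q_n)$ are summable. They are at least

$$t_n\big[f_n(x_{n+1})-f_n(p)\big]=t_n\big[f(x_{n+1})+O(\alpha_n)\big].$$

Lemma 2.3 now applies. □

## 4. Sharpness of the Conditions

In the examples below, the last coordinate $z$ is pushed in opposite directions during alternate ranges of step sizes. Oscillating convex constructions for other algorithms can be found in Bolte and Pauwels [7].

Put $\sigma_k=(-1)^k$. By *blocks* we mean nonempty finite intervals of integers $J_1,J_2,\dots$ with $\max J_k<\min J_{k+1}$.

**Lemma 4.1** *Let $H$ be $\mathbb R^2$ or $\mathbb R^3$, let $f$ be quadratic, and let $T$ be of gradient type. Let $\{q_n:n\in\bigcup J_k\}$ be a bounded family whose coordinates are monotone in $n$ on each block. Suppose that, for all large $k$,*

$$\tilde E_n(x)-\tilde E_n(q_n)\ge\gamma_n\quad\text{whenever }n\in J_k\text{ and }\sigma_kz(x)\le\tfrac15,$$

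*where $\sum_{n\in J_k}\gamma_n\to\infty$. Then the sequence (1.2) diverges for every $x_0$.*

**Proof.** Suppose that it converges. For all large $k$ of one parity, $\sigma_kz(x_{n+1})\le1/5$ for every $n\in J_k$. Let $D$ bound all the distances $\|x_i-q_n\|$. Summing (2.4) over such a block gives

$$2\lambda\sum_{n\in J_k}\gamma_n\le\sum_{n\in J_k}\big(\|x_n-q_n\|^2-\|x_{n+1}-q_n\|^2\big)\le D^2+2D\sum_{n,n+1\in J_k}\|q_{n+1}-q_n\|.$$

The right side is bounded independently of $k$, a contradiction. □

In the first two examples $A=0$, so we take $\tilde E_n=E_n$.

**Example 4.2** Let $\omega$ be a convex $C^1$ function on $[0,\infty)$, positive on $(0,\infty)$, such that $\omega(0)=\omega'(0)=0$ and $\sum\omega(t_n)=\infty$. Choose blocks on which $\omega(t_n)\le1$ and $\sum_{n\in J_k}\omega(t_n)\ge k$. By starting each block late enough, arrange that

$$15\max\{t_i\omega'(t_n),\,t_n\omega'(t_i)\}\le\omega(t_i)\quad\text{if $i$ is in an earlier block than $n$}.\tag{4.1}$$

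For $(a,z)\in\mathbb R^2$ with $|z|\le1$, let $\psi(a,z)$ be the supremum of the functions

$$r|a|-3\omega(r)\quad(r\ge0),\qquad t_na-(2+\sigma_kz)\,\omega(t_n)\quad(k\ge1,\ n\in J_k).$$

Put $\psi=\infty$ for $|z|>1$. Then $\psi$ is convex, lower semicontinuous and nonnegative, with zero set $C=\{0\}\times[-1,1]$. Let

$$\Phi(x)=\min_y\big\{\psi(y)+\tfrac12\|x-y\|^2\big\},\qquad T=I-\nabla\Phi=\operatorname{prox}_\psi,\qquad f(a,z)=-a.$$

Then $T$ is of gradient type and $S=C$.

Let $n\in J_k$ and $t=t_n$. Every affine minorant $\ell$ of $\psi$ gives $\Phi\ge\ell-\frac12\|\nabla\ell\|^2$. Hence

$$E_n(a,z)\ge-\tfrac{11}5\omega(t)-\tfrac12t^2-\tfrac12\omega(t)^2\qquad\text{if }\sigma_kz\le\tfrac15.$$

Next put $a_n=3\omega'(t)$, so that $ta_n-3\omega(t)=\max_{r\ge0}[ra_n-3\omega(r)]\ge0$. At the point $(a_n,\sigma_k)$, this number bounds the functions of the first family and those indexed by $J_k$. By (4.1), the functions from earlier blocks are nonpositive there, and those from later blocks are at most $\omega(t)/5$. Thus

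$$\psi(a_n,\sigma_k)\le ta_n-\tfrac{14}5\omega(t).$$

For $q_n=(a_n+t,\sigma_k)$ we obtain

$$E_n(q_n)\le\psi(a_n,\sigma_k)+\tfrac12t^2-t(a_n+t)\le-\tfrac{14}5\omega(t)-\tfrac12t^2.$$

Lemma 4.1 applies with $\gamma_n=\omega(t_n)/10$, so the algorithm diverges. We use two choices of $\omega$.

(i) *Any sequence $\{\alpha_n\}$.* By (H2), there are $\delta_j>0$ such that the functions $\omega_j(r)=\sqrt{r^2+\delta_j^2}-\delta_j$ satisfy $\sum_n\omega_j(t_n)\ge2^j$. Since $0\le\omega_j'\le1$, the function $\omega=\sum_{j\ge1}2^{-j}\omega_j$ has all the required properties.

(ii) *The case $\sum\alpha_n^2=\infty$.* Take $\omega(r)=r^2/2$, so that $\psi\ge d(\cdot,C)^2/6$. Since $x-Tx\in\partial\psi(Tx)$, we have $\psi(Tx)\le\|x-Tx\|\,d(Tx,C)$. Hence $d(x,C)\le7\|x-Tx\|$ for all $x$, and $T$ is linearly regular.

In the remaining examples, points of $\mathbb R^3$ are written $(a,b,z)$, and $Q=[-1,1]\times[0,1]\times[-1,1]$.

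**Example 4.3** Suppose that $\sup_nn\alpha_n^2=\infty$, and put $\theta=11/12$. The sums of $t_n^2$ over the sets $\{n:\theta^{j+1}<t_n\le\theta^j\}$, $j\in\mathbb Z$, are unbounded. Indeed, if they were bounded, the $j$th set would have $O(\theta^{-2j})$ elements, and summing over $j$ would give $n=O(t_n^{-2})$.

Put $\mu_k=20^{-k}$. We can therefore choose $r_k>0$ with $3r_1\le1$ and $3r_{k+1}\le r_k$, such that the blocks

$$J_k=\{n:\tfrac{11}4r_k<t_n\le3r_k\}$$

satisfy $\mu_k\sum_{n\in J_k}t_n^2\ge k$. Define

$$C_1=\big\{x\in Q:\ b\ge\mu_k\big(a-r_k(2+\sigma_kz)\big)\text{ for all }k\big\},\qquad C_2=[-1,0]\times[-1,1]^2.$$

Let $T=\frac12(P_{C_1}+P_{C_2})$ and $f=\frac12(b-a)$. The set $C=[-1,0]\times[0,1]\times[-1,1]$ has interior points, so $T$ is linearly regular. With $\rho_i=d(x,C_i)$,

$$2E_n(x)=\tfrac12(\rho_1^2+\rho_2^2)+t_n(b-a).$$

Let $n\in J_k$, $t=t_n$ and $\sigma_kz\le1/5$. The gradient of the $k$th constraint has norm $\nu$ with $\nu^2\le1+2\mu_k^2$. Since $\frac{11}5r_k\le\frac45t$,

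$$b\ge\mu_ka-\tfrac45\mu_kt-\nu\rho_1.$$

Also $a\le\rho_2$. Minimizing over $\rho_1$ and $\rho_2$ gives

$$2E_n(x)\ge-\tfrac12t^2\big(\nu^2+(1-\mu_k)^2\big)-\tfrac45\mu_kt^2\ge t^2\big(-1+\tfrac15\mu_k-\tfrac32\mu_k^2\big).$$

The point $(t,\mu_{k+1}t,\sigma_k)$ belongs to $C_1$: there the right side of the $j$th constraint is nonpositive for $j\le k$, and at most $\mu_{k+1}t$ for $j>k$. So $q_n=(t,\mu_{k+1}t-t,\sigma_k)$ is within distance $t$ of both sets, and

$$2E_n(q_n)\le t^2(-1+\mu_{k+1}).$$

Lemma 4.1 applies with $\gamma_n=\frac3{80}\mu_kt_n^2$, so the algorithm diverges.

**Example 4.4** Suppose that $\sum\alpha_n^3=\infty$. Choose blocks on which $t_n\le1/4$ and $\sum_{n\in J_k}t_n^3\ge k$, such that $t_n\le t_i/18$ whenever $i$ is in an earlier block than $n$. Put $s_n=t_n-\alpha_n=\beta t_n$ and $r_n=s_n/9$, and define

$$K=\big\{x\in Q:\ b\ge r_na-\tfrac12r_n^2(6+5\sigma_kz)\text{ for all }k\text{ and }n\in J_k\big\}.$$

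Let $C=K+B$, where $B$ is the closed unit ball centered at $(0,1,0)$. This compact convex set contains $K$ and has the inner ball property. Take

$$T=P_C,\qquad f=\tfrac12(a+b)^2+b.$$

Differentiation shows that in Lemma 2.2 we may use

$$f_n=\frac{(a+b+\alpha_n)^2}{2(1-2\alpha_n)}+b.$$

Fix $n\in J_k$ and omit the subscript $n$ from $\alpha,t,s,r$. The affine function $b-ra+\frac12r^2(6+5\sigma_kz)$ is nonnegative on $K$, and its gradient has norm $\nu=1+\frac12r^2+O(r^4)$. It is therefore at least $1-\nu$ on $C$, and at least $1-\nu-\nu\rho$ at a point $x$ with $d(x,C)=\rho$. If $\sigma_kz\le1/5$ and $\xi=a+b+\alpha$, this yields

$$(1+r)b\ge r\xi-r\alpha-\tfrac72r^2-(\nu-1)-\nu\rho.$$

Substituting for $b$ and minimizing over $\rho$ and $\xi$, we obtain

$$\begin{aligned}\frac{\tilde E_n(x)}t&\ge\frac{\rho^2}{2t}+\frac{\xi^2}2+b\ \ge\ -\frac{t\nu^2+r^2}{2(1+r)^2}-\frac{r\alpha+\frac72r^2+\nu-1}{1+r}\\&=-\frac t2+rs-\frac92r^2+O(t^3)=-\frac t2+\frac{s^2}{18}+O(t^3),\end{aligned}$$

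with an absolute implied constant.

On the other hand, $(s,s^2/22,\sigma_k)\in K$. To see this, consider the right side of the constraint with index $i$ at that point.

- If $i\in J_k$, it equals $r_is-\frac{11}2r_i^2\le s^2/22$.
- If $i$ is in an earlier block, it is nonpositive, because $r_i\ge2s$.
- If $i$ is in a later block, it is at most $r_is\le s^2/162$.

Thus $q_n=(s,\,s^2/22-t,\,\sigma_k)$ is within distance $t$ of $C$. At this point $\xi=s^2/22$, so

$$\frac{\tilde E_n(q_n)}t\le-\frac t2+\frac{s^2}{22}+O(t^4).$$

Since $\frac1{18}-\frac1{22}=\frac1{99}$, Lemma 4.1 applies with $\gamma_n=\beta^2t_n^3/100$, and the algorithm diverges.

**Theorem 4.5** *Let $\beta\in(0,1)$, and let $\{\alpha_n\}\subset(0,1)$ be nonincreasing and satisfy (H1) and (H2). Then $\{\alpha_n\}$ is*

(a) *not acceptable for the class of all nonexpansive mappings;*

(b) *acceptable for linearly regular nonexpansive mappings if and only if $\sum\alpha_n^2<\infty$;*

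(c) *acceptable for linearly regular averages of projections if and only if $\sup_nn\alpha_n^2<\infty$;*

(d) *acceptable for single projections if and only if $\sum\alpha_n^3<\infty$, and likewise for linearly regular averages of projections onto sets with the inner ball property;*

(e) *acceptable for averages of projections onto half-spaces in finite-dimensional spaces.*

*Whenever acceptability fails, there is an example in the class with compact $Fix(T)$ for which (1.2) diverges from every starting point. It lies in $\mathbb R^2$ for (a) and (b), and in $\mathbb R^3$ for (c) and (d).*

**Proof.** Sufficiency in (b)–(e) is given by Theorems 3.1–3.4. Example 4.2 proves (a) and the necessity in (b). Examples 4.3 and 4.4 prove the necessity in (c) and (d). □

**Remark 4.6** The divergence in Example 4.4 is caused by the averaging. If $\beta=0$ and $T=P_C$, then $\{y_n\}$ is the gradient projection sequence. For $\alpha_nL\le1$ it satisfies the standard inequality

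$$\|y_{n+1}-q\|^2\le\|y_n-q\|^2-2\alpha_n\big[f(y_{n+1})-f(q)\big],\qquad q\in C.$$

Taking $q=y_n$ and then $q\in S$ shows that $f(y_n)$ eventually decreases to the minimum, and that $\{y_n\}$ is eventually Fejér monotone with respect to $S$. Hence $\{y_n\}$ and $\{x_n\}$ converge weakly to a solution under (H1) and (H2) alone. For every fixed $\beta\in(0,1)$, however small, Example 4.4 shows that this guarantee fails for $\alpha_n=(n+2)^{-1/3}$.
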